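# Minimal group sizes for inference on LATEs with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated instrumental variable estimation (SIVE) discards every covariate group that lacks two individuals at each value of the instrument. We determine how much of this loss is avoidable. We assume random sampling, a binary instrument and treatment, a bounded outcome, and unknown instrument propensities in $[\eta,1-\eta]$. Rates are worst-case over models with a sufficiently small lower bound on the first-stage signal. Under weak monotonicity alone, SIVE is rate-optimal among estimators of any convex average of local average treatment effects (LATEs). With $n$ observations and $G\le n$ covariate values, uniform consistency requires $n$ times the population signal to grow faster than $G^{7/8}$. If the distribution of instrument and treatment in groups with a nonzero first stage lies in a known compact set, the smallest usable group has two, three or four members, according to a convexity criterion. The threshold is then $G^{3/4}$, $G^{5/6}$ or $G^{7/8}$. In particular, a lower bound on the nonzero complier or defier shares makes groups of three usable if and only if it exceeds $(1-2\eta)/(2-2\eta)$.

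## 1 Introduction

An instrument that is valid given covariates identifies a local average treatment effect (LATE) in each covariate group where it moves the treatment (Imbens and Angrist, 1994). A saturated specification combines these effects with nonnegative weights (Angrist and Imbens, 1995). It does so even under weak monotonicity, where the direction of the first stage varies across groups. More parsimonious specifications can lose this property (Słoczyński, 2020; Blandhol et al., 2022).

Boot and Nibbering (2024) make saturation operational with many groups. Their SIVE procedure needs two individuals at each value of the instrument in every group, and groups that fail this requirement are removed. In their returns-to-schooling application, 1,229 of 3,010 observations remain. Their consistency condition, $n\mathrm{FS}/\sqrt G\to\infty$ with FS the first-stage signal and $G$ the number of groups, matches the bound of Mikusheva and Sun (2022). It refers, however, to the retained sample. Another procedure might do better by using the removed observations, possibly to estimate a different average of LATEs.

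This paper determines, up to constants, when that is possible. We consider random samples with a binary instrument, a binary treatment and a bounded outcome. The instrument propensities are unknown and lie in $[\eta,1-\eta]$. Models are indexed by a sufficiently small lower bound on the population signal.

Under weak monotonicity alone, the removed observations cannot improve the worst-case rate. SIVE is minimax even if the researcher accepts any convex average of LATEs. In population terms, and for $G\le n$, the condition for uniform consistency is $n\mathrm{FS}/G^{7/8}\to\infty$.

We then let the researcher specify any compact set of $2\times2$ tables of instrument and treatment for the groups with a nonzero first stage. There are exactly three cases:

- Groups of two are usable if the first stage has a single sign.
- Groups of three are the smallest usable ones if both signs occur and a hyperplane strictly separates the complier tables from the defier tables.
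- Groups of four are needed otherwise.

We obtain the minimax rate in each case, with an estimator and a confidence interval that attain it. Under an additional condition on the interior of the set, the same group sizes apply when the instrument is relevant in every group.

Existing leave-out methods need at least two observations in each instrument-by-covariate cell of a saturated specification (Kolesár, 2013; Chao, Swanson and Woutersen, 2023; Yap, 2025; Kolesár et al., 2026). Carr (2026) instead estimates the sign of the first stage from a model for the covariates. Our three-person estimator uses a cell with a single observation and no such model.

The closest technical work is Canonne, Diakonikolas, Kane and Stewart (2018) on testing conditional independence, extended to continuous covariates by Neykov, Balakrishnan and Wasserman (2021). Strata with four observations, and the exponents $7/8$ and $7/6$ below, already arise in that testing problem. We borrow two of their devices: matching moments by a finite difference, and masking rare informative strata with more frequent uninformative ones. For an unconfounded and homogeneous treatment effect, Zeng et al. (2024) obtain the counterpart of Theorem 4 with groups of two. To our knowledge, the classification, the compliance threshold, the three-person estimator and the minimax estimation rates for LATEs are new.

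Section 2 sets up the model. Section 3 constructs the estimators, Section 4 gives the matching lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 LATEs with sparse covariate groups

Individual $i$ has a covariate $X_i\in\{1,\dots,G\}$, a binary instrument $Q_i$, binary potential treatments $T_i(q)$ and potential outcomes $Y_i(t)\in[0,1]$. We observe $X_i$, $Q_i$, $T_i=T_i(Q_i)$ and $Y_i=Y_i(T_i)$. Throughout, $n\ge6$ and $G\ge2$.

**Assumption 1.**

1. *Sampling:* the $n$ individuals are independent and identically distributed.
2. *Independence:* $Q_i$ is independent of the potential treatments and outcomes given $X_i$.
3. *Weak monotonicity:* in each group, either $T_i(1)\ge T_i(0)$ a.s. or $T_i(1)\le T_i(0)$ a.s.

Let $f_g=\mathbb P[X_i=g]$ and $p_g=\mathbb P[Q_i=1|X_i=g]$, both unknown. Let $\pi_g$ and $\theta_g$ be the differences in the means of $T_i$ and $Y_i$ between $Q_i=1$ and $Q_i=0$ in group $g$. Then $|\pi_g|$ is the share of compliers or defiers, and $\theta_g=\pi_g\tau_g$ with $\tau_g\in[-1,1]$ the LATE. Groups with $\pi_g=0$ have $\theta_g=0$ and no LATE. The population first-stage signal is

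$$\mathrm{FS}=\sum_g f_g\,p_g(1-p_g)\,\pi_g^2 .$$

**Assumption 2.** $\mathrm{FS}>0$, and $\eta\le p_g\le1-\eta$ for all $g$ and a fixed $\eta\in(0,1/2)$.

As in Boot and Nibbering (2024), the instrument may be irrelevant in some groups. We make no assumption on group sizes.

### 2.1 The saturated estimator

Group $g$ has $n_g$ members, of whom $m_{q,g}$ have $Q_i=q$. Let $I_{q,g}$ index the latter, and let bars denote means over $I_{q,g}$. For a variable $R$, and if $m_{0,g},m_{1,g}\ge2$, define

$$S_g(R)=\frac{m_{1,g}m_{0,g}}{n_g}\left[\sum_{q=0}^1\frac{\sum_{i\ne j\in I_{q,g}}T_iR_j}{m_{q,g}(m_{q,g}-1)}-\bar T_{1,g}\bar R_{0,g}-\bar T_{0,g}\bar R_{1,g}\right].\tag{1}$$

Otherwise set $S_g(R)=0$. SIVE on the retained groups equals $\sum_gS_g(Y)/\sum_gS_g(T)$.

### 2.2 An example with groups of three

A *table* $\vartheta$ is a distribution of $(Q,T)$ on $\{0,1\}^2$. It determines $p$ and $\pi$, and we call it *null* if $\pi=0$. Write $\tilde q=2q-1$, and likewise $\tilde t$ and $\tilde y$. For $|e|<1$ and $|e|+|a|\le1$, the table

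$$\vartheta_{e,a}(q,t)=\tfrac14(1+e\tilde q+a\tilde t)\qquad\text{has}\qquad p=\frac{1+e}2,\quad \pi=-\frac{ea}{1-e^2}.\tag{2}$$

Fix $e,a>0$ and define two distributions over tables:

- $\nu_1$ puts mass $1/8$ on each of the four tables $\vartheta_{\pm e,\pm a}$ and mass $1/2$ on $\vartheta_{0,0}$.
- $\nu_2$ puts mass $1/4$ on each of the four null tables $\vartheta_{\pm e,0}$ and $\vartheta_{0,\pm a}$.

Let $F_j(\nu)$ be the density, relative to fair coin flips, of $(Q_i,T_i)_{i\le j}$ in a group whose table is drawn from $\nu$.

**Lemma 1.** *$F_j(\nu_1)=F_j(\nu_2)$ for $j\le3$, and $|F_j(\nu_1)-F_j(\nu_2)|\le32^ja^2$ for all $j$.*

Take $e=a=1/2$, and let a fair coin assign each group to $\nu_1$ or $\nu_2$. On average, a quarter of the groups then have a complier or defier share of $1/3$. In one population, $Y(t)=t$ in the $\nu_1$ groups and $Y(t)=1-t$ in the $\nu_2$ groups, so every LATE is $+1$. In a second population the two outcome rules are exchanged, so every LATE is $-1$. By Lemma 1, no number of groups with at most three members can tell the populations apart.

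## 3 Estimation with smaller groups

### 3.1 A causal estimand from groups of two or three

Information on the first stage can rule out the example. Let $k\in\{2,3,4\}$ be the smallest group size that the estimator uses.

**Assumption 3.** If $k=2$, then $\pi_g\ge0$ for all $g$, and we set $L\equiv1$ and $\kappa=1$. If $k=3$, there are a known function $L:\{0,1\}^2\to[-1,1]$ and a constant $\kappa>0$ with

$$\pi_g\,\mathbb E[L(Q_i,T_i)|X_i=g]\ge\kappa\pi_g^2\quad\text{for all }g.$$

If $k=4$, nothing is assumed.

For $k=3$, a single individual provides a signal whose mean has the sign of the first stage. The other two members can then estimate the reduced form. For $k\le3$ and $n_g=3$, we therefore redefine

$$S_g(R)=\frac16\sum_{i}L(Q_i,T_i)(Q_j-Q_l)(R_j-R_l),\tag{3}$$

where $i$ runs over the group and $j,l$ are its other two members. For $k=2$ and a group with two members $j,l$, we set $S_g(R)=\frac12(Q_j-Q_l)(R_j-R_l)$. Larger groups keep (1).

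Let $N=\sum_gS_g(Y)$ and $D=\sum_gS_g(T)$. The estimator $\hat\beta_k$ is $N/D$ truncated to $[-1,1]$, and zero if $D=0$. Thus $\hat\beta_4$ is truncated SIVE. With $X=(X_1,\dots,X_n)$, the estimand is

$$\beta_k=\frac1W\sum_gw_g\tau_g,\qquad w_g=\mathbb E[S_g(T)|X],\qquad W=\sum_gw_g.$$

If $W=0$, let $\beta_k$ be any one of the LATEs. Let $J$ count the groups with $n_g\ge k$.

**Lemma 2.** *Under Assumptions 1–3 there are $c,C_V>0$, depending only on $\eta$ and $\kappa$, such that:*

1. *$\mathbb E[S_g(Y)|X]=w_g\tau_g$ and $w_g\ge c\,n_g\pi_g^2\,1\{n_g\ge k\}$. Both conditional means vanish if $\pi_g=0$.*
2. *$\mathbb E[(N-\beta_kD)^2|X]$ and $\mathbb E[(D-W)^2|X]$ are at most $C_V(J+W)$.*

Hence $\beta_k$ is a convex average of LATEs. Unlike Boot and Nibbering (2024), we do not condition on the instrument. The weight in (3) is nonnegative after averaging over $Q$.

### 3.2 Inference and rates

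For $\alpha\in(0,1/2)$, let $z=(2C_V/\alpha)^{1/2}$ and

$$\mathrm{CI}_k=\left\{b\in[-1,1]:|N-bD|\le z\,(2J+2|D|+z^2)^{1/2}\right\}.$$

Given a lower bound $\phi$ on FS and an upper bound $\bar\pi\le1$ on the shares $|\pi_g|$, put $\mu=n\phi$, $K=\min(n,G)$ and

$$r_k(\bar\pi)=\frac1{\sqrt\mu}+\frac{\sqrt K}{\mu}\max\left(1,\frac{G\bar\pi^2}{\mu}\right)^{k-1},\qquad r_k^{\rm all}=\frac1{\sqrt n}\max\left(1,\frac Gn\right)^{(k-1)/2}.\tag{4}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. *$\mathbb P[\beta_k\in\mathrm{CI}_k|X]\ge1-\alpha$.*
2. *If $\mathrm{FS}\ge\phi$ and $|\pi_g|\le\bar\pi$ for all $g$, then with probability at least $1-2\alpha$ both $|\hat\beta_k-\beta_k|$ and the length of $\mathrm{CI}_k$ are at most $Cr_k(\bar\pi)$. Here $C$ depends only on $\eta,\kappa,\alpha$.*
3. *If $|\pi_g|\ge\underline\pi>0$ for all $g$, the same holds with $Cr_k^{\rm all}$, where $C$ also depends on $\underline\pi$.*

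Neither the estimator nor the interval uses $G$, $\phi$ or $\bar\pi$. The constant $z$ is conservative, since the interval serves to establish the attainable rate.

## 4 Lower bounds

We say that a model *hides effects of size* $\delta$ if the following holds. For every rule that guesses a sign from the $n$ observations, the model contains a distribution in which the outcome is binary, the LATEs all equal $\delta$ or all equal $-\delta$, and the rule is wrong with probability at least $2/5$.

All convex averages of LATEs coincide under these distributions, so the choice of estimand plays no role. Every estimator then errs by at least $\delta$ with probability at least $2/5$ somewhere in the model. Guessing the sign of its midpoint also shows that any interval with uniform coverage $0.9$ has length at least $2\delta$ with probability at least $0.3$ somewhere in the model.

### 4.1 Weak monotonicity

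**Theorem 2.** *Consider all distributions that satisfy Assumptions 1–2, $\mathrm{FS}\ge\phi$ and $|\pi_g|\le\bar\pi$ for all $g$. There are $c,c_0>0$, depending only on $\eta$, such that this model hides effects of size $c\min\{1,r_4(\bar\pi)\}$ whenever $0<\phi\le c_0\bar\pi^2$.*

Together with Theorem 1, this shows that SIVE is minimax rate-optimal. Within this range of $\phi$, uniform consistency is possible if and only if

$$\frac{n\phi}{\max\{K^{1/2},\,K^{1/8}(G\bar\pi^2)^{3/4}\}}\to\infty .$$

For $G\le n$, the denominator has the familiar order $\sqrt G$ exactly when $\bar\pi=O(G^{-1/4})$. Without a bound on the shares it is $G^{7/8}$, because the signal can be concentrated in groups that rarely have four members. This is compatible with the condition of Boot and Nibbering (2024), whose signal counts only the retained groups.

**Remark 1.** The bound relies on the propensities being unknown. If $p_g$ were known, two members would give the statistic $(Q_i-p_g)T_i\,(Q_j-p_g)Y_j$, with mean $p_g^2(1-p_g)^2\pi_g^2\tau_g$.

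### 4.2 Restrictions on the first stage

Let $\Theta$ be any nonempty compact set of tables with $\pi\ne0$ and $p\in[\eta,1-\eta]$. Split it into complier tables $\Theta_+$, with $\pi>0$, and defier tables $\Theta_-$. Define its *order* by

$$k(\Theta)=\begin{cases}2&\text{if }\Theta_+\text{ or }\Theta_-\text{ is empty},\\ 3&\text{if both are nonempty and their convex hulls are disjoint},\\ 4&\text{if their convex hulls intersect}.\end{cases}$$

Order four is a form of Simpson's paradox: pooled complier groups can produce the same table as pooled defier groups.

**Theorem 3.** *Consider all distributions that satisfy Assumptions 1–2 and $\mathrm{FS}\ge\phi$, and in which every group's table is null or lies in $\Theta$. Let $k=k(\Theta)$.*

1. *Assumption 3 holds throughout this model, after relabeling the instrument if $\Theta_+$ is empty. Hence $\hat\beta_k$ and $\mathrm{CI}_k$ attain the rate $r_k(1)$.*
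2. *There are $c,c_0>0$, depending only on $\Theta$ and $\eta$, such that the model hides effects of size $c\min\{1,r_k(1)\}$ whenever $0<\phi\le c_0$.*

A natural restriction is that the first stage, where present, has a minimal size.

**Corollary 1.** *Let $\Theta$ consist of all tables with $p\in[\eta,1-\eta]$ and $|\pi|\ge\underline\pi$, where $0<\underline\pi\le1$. Put*

$$\pi^*=\frac{1-2\eta}{2-2\eta}.$$

*If $\underline\pi\le\pi^*$, the order is four. If $\underline\pi>\pi^*$, the order is three, and one may take $L(q,t)=(2q-1)(2t-1)$.*

For example, with propensities between $0.45$ and $0.55$, groups of three become usable once $\underline\pi>1/11$. Shares of at least $1/2$ suffice for every $\eta$. At or below the threshold, knowing $\underline\pi$ does not improve on the rate of SIVE.

### 4.3 Relevance in every group

The preceding bounds use groups in which the instrument is irrelevant. Excluding such groups improves the rates, but under a condition on the interior of $\Theta$ it leaves the minimal group size unchanged. Interiors are taken in the three-dimensional affine space of tables.

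**Theorem 4.** *Let $\Theta$ be as in Section 4.2 and equal to the closure of its interior, and let $k=k(\Theta)$. If $k=4$, suppose the two convex hulls share an interior point. Consider all distributions that satisfy Assumptions 1–2 and in which every group's table lies in $\Theta$. Then $\hat\beta_k$ and $\mathrm{CI}_k$ attain the rate $r_k^{\rm all}$. Moreover, the model hides effects of size $c\min\{1,r_k^{\rm all}\}$, where $c>0$ depends only on $\Theta$.*

The table gives the resulting necessary and sufficient conditions for uniform consistency, under the assumptions of each theorem.

| Order | Theorem 3, $G\le n$ | Theorem 3, $\phi$ fixed | Theorem 4 |
|---|---|---|---|
| 2 | $n\phi/G^{3/4}\to\infty$ | $G=o(n^{3/2})$ | $G=o(n^{2})$ |
| 3 | $n\phi/G^{5/6}\to\infty$ | $G=o(n^{5/4})$ | $G=o(n^{3/2})$ |
| 4 | $n\phi/G^{7/8}\to\infty$ | $G=o(n^{7/6})$ | $G=o(n^{4/3})$ |

## 5 Conclusion

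Under weak monotonicity with unknown propensities, requiring two individuals at each instrument value costs nothing in minimax rate. A compact restriction on the nonzero first stages improves that rate exactly when a hyperplane strictly separates complier tables from defier tables, or one of the two types is absent. The improvement is attained by adding terms for groups of two or three to SIVE. We have not determined sharp constants, treated multivalued instruments, or covered hulls without a common interior point in Theorem 4.

## Appendix A Definitions and notation

The constants $c$ and $C$ may change between occurrences. Densities of binary data are taken relative to fair coin flips. A *fair group* is one in which $Q,T,Y$ are independent fair coins.

**Distances.** For densities $u,v$, let $H^2=\int(\sqrt u-\sqrt v)^2$ and $\Delta=\int(u-v)^2/(u+v)$, so that $H^2\le\Delta\le2H^2$. The quantity $H^2$ is jointly convex and subadditive over products. The two error probabilities of any test sum to at least $1-H$ (Tsybakov, 2009, Chapter 2). A model therefore hides effects of size $\delta$ if two priors on it, with binary outcomes and common LATEs $\sigma\delta$ for $\sigma=\pm1$, give data distributions with $H\le1/10$.

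**Admissible distributions.** Let $P_q$ be the distribution of binary $(T,Y)$ given $Q=q$. It is generated by potential outcomes satisfying independence and monotonicity if

$$\tilde t\,\{P_1(t,y)-P_0(t,y)\}\ \text{ is nonnegative for all }(t,y)\text{, or nonpositive for all }(t,y).\tag{5}$$

This is known (Balke and Pearl, 1997; Kitagawa, 2015), and the construction is short. Give mass $\min_qP_q(t,y)$ to individuals with $T(0)=T(1)=t$ and $Y(t)=y$. Make the remaining mass $|\pi|$ compliers or defiers with $\mathbb P[Y(t)=y]=|P_1(t,y)-P_0(t,y)|/|\pi|$.

**Outcome slopes.** We give a table $\vartheta$ *slope* $b\in[-1,1]$ by drawing binary $Y(t)$ with mean $\frac12+b(t-\frac12)$, independently of monotone potential treatments that reproduce $\vartheta$. The density of $(Q,T,Y)$ is then $4\vartheta(q,t)(1+b\tilde t\tilde y)$. The LATE equals $b$ if $\pi\neq0$.

## Appendix B Proofs: estimand and upper bound

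### B.1 Proof of Lemma 2

Condition on $X$, which makes the groups independent, and drop the index $g$ except on $n_g$.

*Means.* Suppose $k\le n_g\le3$. Since $\mathbb E[(Q_j-Q_l)(Y_j-Y_l)]=2p(1-p)\theta$, the means of $S(Y)$ and $S(T)$ are $p(1-p)\ell\theta$ and $p(1-p)\ell\pi$, where $\ell=\mathbb E[L]$. Part 1 follows from Assumption 3.

Suppose $n_g\ge4$, and let $\omega=(m_1m_0/n_g)1\{m_0,m_1\ge2\}$. Given the instruments, the means are $\omega\pi\theta$ and $\omega\pi^2$. Because $(m_1-1)(m_0-1)\le(n_g-2)^2/4$,

$$\mathbb E[\omega]\ge\frac{4\,\mathbb E[m_1(m_1-1)m_0(m_0-1)]}{n_g(n_g-2)^2}=\frac{4(n_g-1)(n_g-3)}{n_g-2}\,p^2(1-p)^2\ge n_g\,p^2(1-p)^2 .$$

This completes part 1.

*Variances.* Let $R=T$ or $R=Y-\beta_kT$, and let $\zeta$ be the difference in its mean between the instrument values. Then $|R|\le2$ and $|\zeta|\le2|\pi|$. We claim that

$$\mathbb V[S(R)]\le C(1+n_g\pi^2)\,1\{n_g\ge k\}.\tag{6}$$

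For $n_g\le3$ this follows from boundedness. For $n_g\ge4$, condition also on the instruments and suppose $\omega>0$. Let $u_i,v_i$ be $T_i,R_i$ minus their conditional means. The bracket in (1) equals

$$\pi\zeta+\zeta(\bar u_1-\bar u_0)+\pi(\bar v_1-\bar v_0)+U,$$

where $U$ is the same bracket evaluated at $(u,v)$. Since $1/m_0+1/m_1=1/\omega$, the linear terms have second moment at most $C\pi^2/\omega$. Each of the four terms in $U$ has second moment at most $C/\omega^2$. The conditional variance of $S(R)$ is thus at most $C(1+\omega\pi^2)$.

The conditional mean is $\omega\pi\zeta$. As $\omega$ is a 2-Lipschitz function of the binomial count $m_1$, this mean has variance at most $n_g\pi^2\zeta^2$. This proves (6). Now sum over groups, use part 1, and note that $N-\beta_kD$ and $D-W$ have mean zero. ∎

### B.2 Proof of Theorem 1

*Coverage.* By Chebyshev's inequality, the event

$$\mathcal E=\left\{\max(|N-\beta_kD|,\,|D-W|)\le z\sqrt{J+W}\right\}$$

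has conditional probability at least $1-\alpha$. On $\mathcal E$, we have $J+W\le J+|D|+z^2/2+(J+W)/2$. Hence $J+W\le2J+2|D|+z^2$, and $\beta_k\in\mathrm{CI}_k$.

*Error and length.* Suppose $\mathcal E$ holds and $W>0$, so that $J\ge1$. Put $s=\sqrt{J+W}/W$. If $zs\le1/2$, then $W/2\le D\le3W/2$. The error is then at most $2zs$, and the length is at most $4z(3+z^2)^{1/2}s$. If $zs>1/2$, both are at most $2\le4zs$. It remains to bound $s$.

*Total weight.* Let $Z=\sum_g\pi_g^2n_g1\{n_g\ge k\}$, so that $W\ge cZ$. With $\lambda_g=nf_g$,

$$\mathbb E[Z]=\sum_g\pi_g^2\lambda_g\,\mathbb P[\mathrm{Bin}(n-1,f_g)\ge k-1]\ge12^{-3}\sum_g\pi_g^2\lambda_g\min(1,\lambda_g)^{k-1}.$$

For the inequality, take $k-1$ disjoint blocks of $\lfloor(n-1)/3\rfloor\ge n/6$ trials. Each contains a success with probability at least $1-\exp(-\lambda_g/6)\ge\min(1,\lambda_g)/12$.

We have $\sum_g\pi_g^2\lambda_g\ge4\mu$, and groups with $\lambda_g<\mu/(G\bar\pi^2)$ contribute at most $\mu$ to this sum. Therefore

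$$\mathbb E[Z]\ge cM,\qquad M=\mu\min\{1,\mu/(G\bar\pi^2)\}^{k-1}.$$

Deleting individual $i$ lowers $Z$ by at most $k\pi_{X_i}^21\{n_{X_i}\ge k\}$. The Efron–Stein inequality bounds the variance by the expected sum of these squared changes (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). This gives $\mathbb V[Z]\le k^2\mathbb E[Z]$.

Note that $r_k(\bar\pi)=\mu^{-1/2}+\sqrt K/M$. If $\mathbb E[Z]<4k^2/\alpha$, then $M\le C$ and part 2 is trivial. Otherwise $W\ge cM$ with probability at least $1-\alpha$. Since $J\le K$, we then have $s\le C(\sqrt K/M+M^{-1/2})$. Either $M=\mu$, or $M\le\mu\le K$ and so $M^{-1/2}\le\sqrt K/M$. Part 2 follows.

For part 3, Lemma 2 gives $J\le CW$, so $s\le CW^{-1/2}$. Apply the same bound on $W$ with $\phi=\eta(1-\eta)\underline\pi^2$ and $\bar\pi=1$, for which $M^{-1/2}$ is of order $r_k^{\rm all}$. ∎

## Appendix C Proofs: lower bounds

### C.1 Proof of Lemma 1

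Let $\Psi(x,x')=\prod_{i\le j}(1+x\tilde q_i+x'\tilde t_i)$, and put $\gamma_{\pm1}=1$ and $\gamma_0=-2$. Then

$$F_j(\nu_1)-F_j(\nu_2)=\frac18\sum_{u,v\in\{-1,0,1\}}\gamma_u\gamma_v\,\Psi(ue,va).$$

This is a second difference in each argument. It equals $e^2a^2/8$ times an average of $\partial_x^2\partial_{x'}^2\Psi$ over $[-e,e]\times[-a,a]$. The derivative vanishes for $j\le3$. In general it is bounded by $j^42^j\le32^j$, because each factor of $\Psi$ lies in $[0,2]$. ∎

### C.2 From matched tables to hidden effects

The next lemma adapts the masking construction of Canonne et al. (2018).

**Lemma 3.** *Let $\rho\in(0,1]$ and $k\in\{2,3,4\}$. Let $\nu_1,\nu_2$ be finitely supported distributions on tables with $p\in[\eta,1-\eta]$, where $\nu_2$ charges only null tables. Suppose that, for constants $c_1,C_1>0$,*

$$\nu_1\{p(1-p)\pi^2\ge c_1\rho^2\}\ge c_1,\qquad|F_j(\nu_1)-F_j(\nu_2)|\le C_1^j\rho^2\,1\{j\ge k\}\quad\text{for all }j.$$

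*Consider the model with $\mathrm{FS}\ge\phi$ in which each table is null or in the support of $\nu_1$. There are $c,c_0,G_0>0$, depending only on $c_1$ and $C_1$, with the following property. If $G\ge G_0$, $\phi\le c_0\rho^2$ and $\mu\le G\rho^2$, the model hides effects of every size*

$$0<\delta\le\min\left\{1,\ c\,\frac{\sqrt K}{\mu}\left(\frac{G\rho^2}{\mu}\right)^{k-1}\right\}.$$

*Proof.* Put $C_2=400/c_1^2$, $c_0=1/C_2$, $\lambda=C_2\mu/(G\rho^2)\le C_2$ and $b=K/(2G)$.

*The priors.* Group $G$ is fair and has intensity $49n$. Each other group is drawn independently as follows:

- With probability $b$, it is fair and has intensity 1.
- With probability $(1-b)/2$, it has intensity $\lambda$, a table from $\nu_1$ and slope $\sigma\delta$.
- With probability $(1-b)/2$, it has intensity $\lambda$, a table from $\nu_2$ and slope $-\sigma\delta$.

Let $f_g$ be proportional to the intensity. Every LATE equals $\sigma\delta$, since the tables from $\nu_2$ are null.

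*The signal.* The number of groups of the first kind has mean at most $n/2$, and $G\lambda\le n$. By Markov's inequality, the total intensity is at most $100n$ with probability at least $0.99$. For large enough $G_0$, with probability at least $0.99$ there are at least $c_1G/4$ groups with intensity $\lambda$ and $p(1-p)\pi^2\ge c_1\rho^2$. On both events,

$$\mathrm{FS}\ge\frac{(c_1G/4)\,\lambda\,c_1\rho^2}{100n}=\phi.$$

*The distance.* First let each group have an independent Poisson number of members, with mean equal to its intensity. Put $B_\sigma=\prod_{i\le j}(1+\sigma\delta\tilde t_i\tilde y_i)$. For a group $g<G$, the joint density of its size $j$ and its data is

$$\frac1{j!}\left[b\exp(-1)+(1-b)\exp(-\lambda)\lambda^jM_{\sigma,j}\right],\qquad M_{\sigma,j}=\tfrac12\{F_j(\nu_1)B_\sigma+F_j(\nu_2)B_{-\sigma}\}.$$

Since $|B_+-B_-|\le j2^j\delta$,

$$|M_{+,j}-M_{-,j}|=\tfrac12\,|F_j(\nu_1)-F_j(\nu_2)|\,|B_+-B_-|\le(4C_1)^j\rho^2\delta\,1\{j\ge k\}.$$

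Bound the denominator of $\Delta$ by the contribution of the fair groups, and sum over groups:

$$H^2\le\frac{CG}{b}\sum_{j\ge k}\frac{(4C_1\lambda)^{2j}}{j!}\rho^4\delta^2\le C\delta^2\,\frac{\mu^2}{K}\left(\frac{\mu}{G\rho^2}\right)^{2k-2}.$$

For small $c$ this is at most $1/100$.

*Fixed sample size.* The Poisson sample has at least $n$ members with probability above $0.99$. Given the parameters and such a total, its first $n$ members in random order are an i.i.d. sample. A rule with error at most $\varepsilon$ on the model thus yields a test with error at most $\varepsilon+0.03$ under each prior. Hence $2(\varepsilon+0.03)\ge0.9$, and $\varepsilon>2/5$. ∎

### C.3 Proof of Theorem 2

*The terms $\mu^{-1/2}$ and $\sqrt K/\mu$.* Take $c_0\le1/4$, so that $\rho_0=2\sqrt\phi\le\bar\pi$. Let $X_i$ be uniform. Give each group an independent fair sign $\xi$ and the density

$$(1+\xi\rho_0\tilde q\tilde t)(1+\xi\sigma\rho_0\delta\,\tilde q\tilde y),\qquad\delta\le1.$$

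Here $P_1-P_0=\xi\rho_0(\tilde t+\sigma\delta\tilde y)/2$, so (5) holds. Also $p=1/2$, $|\pi|=\rho_0$, $\mathrm{FS}=\phi$, and the LATE is $\sigma\delta$.

For a group of size $j$, let $A_\pm=\prod_i(1\pm\rho_0\tilde q_i\tilde t_i)$ and $B_\pm=\prod_i(1\pm\rho_0\delta\tilde q_i\tilde y_i)$. Subadditivity gives $H^2(A_+,A_-)\le2j\rho_0^2$ and $H^2(B_+,B_-)\le2j\rho_0^2\delta^2$.

The group's density is $M_\sigma=(A_+B_\sigma+A_-B_{-\sigma})/2$, and the $A$ and $B$ factors are independent under fair coin flips. Convexity gives $H^2(M_+,M_-)\le2j\rho_0^2\delta^2$. Both $M_+-M_-$ and $M_++M_-$ factorize, so also

$$\Delta(M_+,M_-)=\tfrac12\Delta(A_+,A_-)\,\Delta(B_+,B_-)\le8j^2\rho_0^4\delta^2.$$

Sum over groups and use $\mathbb E\sum_gn_g^2\le n+n^2/G\le2n^2/K$. For the full sample,

$$H^2\le\delta^2\min\{8\mu,\ 256\mu^2/K\}.$$

The model therefore hides every $\delta\le c\min\{1,\mu^{-1/2}+\sqrt K/\mu\}$. This proves the theorem when $\mu\ge G\bar\pi^2$.

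*The case $\mu<G\bar\pi^2$.* Use Lemma 1 with $e=1-2\eta$ and $a=2\eta\bar\pi$. By (2), the non-null tables have $|\pi|=\pi^*\bar\pi\le\bar\pi$. Lemma 3 applies with $k=4$, $\rho=\bar\pi$, $C_1=32$ and $c_1=\eta(1-\eta)\pi^{*2}$. It supplies the second term of $r_4(\bar\pi)$ when $G\ge G_0$. If $G<G_0$, then $\mu<G_0$, and the first construction already hides effects of constant size. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

*Part 1.* Only order three needs an argument. The two hulls are compact and disjoint, so some affine function $\ell$ is at least $\kappa>0$ on $\Theta_+$ and at most $-\kappa$ on $\Theta_-$. Every affine function of a table has the form $\mathbb E_\vartheta[L(Q,T)]$, and we rescale so that $|L|\le1$. Then $\pi\ell\ge\kappa\pi^2$ on $\Theta$ and on null tables.

*Part 2.* Use the affine coordinates $p=\mathbb E[Q]$, $s=\mathbb E[T]$ and $u=\mathbb E[QT]$, and let $d=u-ps=p(1-p)\pi$. There is a nonzero, finitely supported measure $\gamma\ge0$ on $\Theta$ such that

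$$\int d(\vartheta)\,\ell(\vartheta)\,\gamma(\mathrm d\vartheta)=0\quad\text{for every polynomial }\ell\text{ of degree at most }k-3.\tag{7}$$

For $k=2$ the condition is empty. For $k=3$, take one table of each sign, with masses $1/|d|$. For $k=4$, write a common point of the hulls as a convex combination from $\Theta_+$ and as one from $\Theta_-$. Give each table its coefficient divided by $|d|$.

Let $\Theta_0$ be the null tables with $p\in[\eta,1-\eta]$. Suppose a polynomial $\Psi$ of degree at most $k-1$ vanishes on $\Theta_0$. Division in the variable $u$ gives

$$\Psi(p,s,u)=(u-ps)\,\ell(p,s,u)+\Psi(p,s,ps).$$

The remainder vanishes on a rectangle and is therefore zero. Hence $\ell$ has degree at most $k-3$, and (7) gives $\int\Psi\,\mathrm d\gamma=0$.

On the finite-dimensional space of polynomials of degree at most $k-1$, integration against $\gamma$ thus vanishes on the common kernel of the evaluations at $\Theta_0$. It is therefore a finite linear combination of these evaluations. Write this combination as $\gamma_2-\gamma_1$, with nonnegative measures $\gamma_1,\gamma_2$ on $\Theta_0$.

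Taking $\Psi=1$ shows that $\gamma+\gamma_1$ and $\gamma_2$ have equal mass. Normalize them to probability distributions $\nu_1$ and $\nu_2$. Then $\nu_1(\Theta)>0$, and $F_j(\nu_1)=F_j(\nu_2)$ for $j<k$. Lemma 3 applies with $\rho=1$ and $C_1=4$. It gives the second term of $r_k(1)$ when $\mu\le G$ and $G\ge G_0$.

For the first term, give group 1 a fixed table in $\Theta$, slope $\sigma\delta$ and probability $f_1=\phi/\{p(1-p)\pi^2\}$, which is below 1 for small $c_0$. Make all other groups fair. Then $H^2\le2nf_1\delta^2\le C\mu\delta^2$, so every $\delta\le c\min(1,\mu^{-1/2})$ is hidden. This also settles the remaining cases: $r_k(1)\le2\mu^{-1/2}$ if $\mu>G$, and $\mu$ is bounded if $\mu\le G<G_0$. ∎

*Corollary 1.* Let $t_q=\mathbb E[T|Q=q]$ and $\ell=\mathbb E[(2Q-1)(2T-1)]$. Then

$$\ell=\pi+(2p-1)(t_1+t_0-1),\qquad|t_1+t_0-1|\le1-|\pi|.$$

It follows that $\operatorname{sign}(\pi)\,\ell\ge(2-2\eta)(|\pi|-\pi^*)$. If $\underline\pi>\pi^*$, this strictly separates $\Theta_+$ from $\Theta_-$.

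If $\underline\pi\le\pi^*$, take $e=1-2\eta$ and $a=2\eta$ in (2). The four tables $\vartheta_{\pm e,\pm a}$ have $|\pi|=\pi^*$ and lie in $\Theta$. The two complier tables average to $\vartheta_{0,0}$, and so do the two defier tables. ∎

### C.5 Proof of Theorem 4

The upper bound follows from Theorem 1 and part 1 of Theorem 3, since $|\pi|$ is bounded away from zero on $\Theta$. For the lower bound, null tables are unavailable, so we match moments through the outcome.

*Outcome perturbations.* For an interior table $\vartheta$ of $\Theta$ and $h=(h_{qt})\in\mathbb R^4$, put

$$P_{\vartheta,h}(q,t,y)=\tfrac12\vartheta(q,t)+\tilde y\,h_{qt},\qquad\theta_p(h)=\frac{h_{10}+h_{11}}p-\frac{h_{00}+h_{01}}{1-p}.$$

When $P_{\vartheta,h}$ is a distribution, $\theta_p(h)$ is its reduced form. Let $\mathcal S$ be the set of pairs $(\vartheta,h)$ with $\vartheta$ interior and $\theta_p(h)=\pi$. Let $\Phi(\vartheta,h)$ collect the entries of $\vartheta^{\otimes(k-2)}\otimes h$ and, if $k=4$, those of $h^{\otimes3}$.

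*Claim: zero lies in the convex hull of $\Phi(\mathcal S)$.* Suppose not. Separation within the linear span of $\Phi(\mathcal S)$ gives a function

$$\Psi(\vartheta,h)=\sum_{q,t}A_{qt}(\vartheta)h_{qt}+B(h)$$

that is nonnegative and not identically zero on $\mathcal S$. Here the $A_{qt}$ are polynomials of degree at most $k-2$, and $B$ is a cubic form that is absent unless $k=4$.

Fix $(\vartheta,h)\in\mathcal S$ and $v$ with $\theta_p(v)=0$. The polynomial $x\mapsto\Psi(\vartheta,h+xv)$ is nonnegative on $\mathbb R$, so its cubic coefficient $B(v)$ is zero. As $p$ ranges over an interval, $B$ vanishes on infinitely many distinct hyperplanes, and hence $B=0$.

The polynomial in $x$ is now linear, so its slope is zero. Thus $\Psi(\vartheta,\cdot)$ is a multiple of $\theta_p$, which gives

$$\Psi=pA_{11}\pi\ \text{ on }\mathcal S,\qquad pA_{11}=-(1-p)A_{01}.$$

The second identity holds on an open set of tables and is therefore a polynomial identity. Hence $A_{11}=(1-p)\ell$ with $\ell$ of degree at most $k-3$. By continuity, $\pi\ell\ge0$ on $\Theta$. In each case this forces $\ell=0$:

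- If $k=2$, the degree bound does so.
- If $k=3$, then $\ell$ is constant and $\pi$ takes both signs.
- If $k=4$, then $\ell$ is affine, nonnegative on one hull and nonpositive on the other, so it vanishes on an open set.

Then $\Psi=0$ on $\mathcal S$. This contradiction proves the claim.

*The priors.* By the claim, there is a finitely supported distribution on $\mathcal S$ with $\mathbb E[\Phi]=0$. Let $X_i$ be uniform. Each group independently draws $(\vartheta,h)$ from this distribution and receives $P_{\vartheta,\sigma\delta h}$.

At $\delta=0$, all probabilities are positive and the expression in (5) equals $\pi/2\ne0$. Since the support is finite, these distributions are admissible for all small $\delta$. Their LATE is $\sigma\delta$.

In the expansion of $P_{\vartheta,\sigma\delta h}^{\otimes(k-1)}$, every term that is odd in $\sigma$ is a multiple of an entry of $\Phi$. Groups with fewer than $k$ members therefore have the same distribution under both priors. For a group of size $j\ge k$, convexity and subadditivity give $H^2\le Cj\delta^2$. For the full sample,

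$$H^2\le C\delta^2\,\mathbb E\sum_gn_g1\{n_g\ge k\}=C\delta^2\,n\,\mathbb P[\mathrm{Bin}(n-1,1/G)\ge k-1]\le C\delta^2\,n\min(1,n/G)^{k-1}.$$

This is at most $1/100$ for $\delta=c\min\{1,r_k^{\rm all}\}$ with $c$ small. ∎

## References

Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90, 431–442.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92, 1171–1176.

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Boot, T. and D. Nibbering (2024). Inference on LATEs with covariates. arXiv:2402.12607.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

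Canonne, C. L., I. Diakonikolas, D. M. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. arXiv:1711.11560.

Carr, T. (2026). Estimating local average treatment effects under weak monotonicity. arXiv:2612.20223.

Chao, J. C., N. R. Swanson and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics* 235, 1747–1769.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

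Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. arXiv:2001.03039.

Słoczyński, T. (2020). When should we (not) interpret linear IV estimands as LATE? Working paper.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
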